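# Optimal designs of infinite perimeter for an elliptic control problem with box and volume constraints and polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $L^2$ tracking problem for the Poisson equation on the unit square, with the constraints $0\le u\le 1$ and $\int u=m$ and no control cost. For a harmonic target, the optimal control is the characteristic function of an open set. We prove that, for every $m\in(0,1)$, there is a harmonic polynomial target for which this set has infinite perimeter. The set contains a ribbon winding infinitely many times around a region where the target is attained exactly. The gaps between turns shrink with asymptotic ratio $1/3$, and the thickness decays doubly exponentially in the number of turns. In particular, unique continuation fails in the plane for $\Delta^2q=-\mathbf 1_{[q>0]}$. The phenomenon has no one-dimensional counterpart.

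*2020 Mathematics Subject Classification.* 35J40, 35R35, 49K20, 49N60, 49Q10.

*Key words and phrases.* optimal control, topology optimization, volume constraint, chattering, free boundary.

## 1. Introduction

We study the geometry of the solution of

$$\min_{u\in U_{ad}}\ \frac12\int_D(y-y^\dagger)^2\quad\text{subject to } Ay=u, \tag{1.1}$$

where $D=(0,1)^2$, $A$ is the negative Dirichlet Laplacian, and

$$U:=\{u\in L^2(D),\ 0\le u\le1\},\qquad U_{ad}:=\Big\{u\in U,\ \int_Du=m\Big\},\quad 0<m<1.$$

Amstutz and Laurain [3], extending [2], developed a semismooth Newton method for such problems. They showed [3, Theorem 4.4] that the set $[0<u<1]$ has empty interior when $y^\dagger$ is harmonic. In fact $u$ is then the characteristic function of an open set $\Omega$. A convex problem thus produces an optimal design, without any perimeter penalization. It is natural to ask whether this design is a reasonable shape, at least for analytic data.

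Positive answers are known for related problems. Buttazzo, Casado-Díaz and Maestre [6] prove that optimal sources for the compliance have finite perimeter, and they note in [7] that no general regularity result is available. Planar optimal sets have smooth boundary for the composite membrane [9] and, by recent work of Ferreri, Mazari-Fouquer and Prunier [13], for a large class of monotone bilinear problems. For tracking problems, some nondegeneracy of the switching set is usually assumed, both in error estimates [10] and in the analysis of Newton's method [17].

The classical obstruction to regularity is Fuller's chattering [5, 14, 19]. It occurs next to a singular arc whose control lies strictly between the bounds. For a harmonic target the singular control equals the bound $0$, so this mechanism is not available. Indeed, in one dimension $\Omega$ then consists of at most two intervals.

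Our main result is that a different mechanism exists in the plane: for a suitable harmonic polynomial $y^\dagger$, the unique optimal design of (1.1) contains a spiral of infinite length. Hence no general finite perimeter theorem holds for binary optimal sources, even for strictly convex problems with polynomial data. To our knowledge the mechanism is new. The polynomial is obtained by a fixed point argument and is not explicit.

Several ingredients come from elsewhere. The spiral is built from a free boundary problem of biharmonic obstacle type [1, 8]. Coupling an approximate solution to its own error is in the spirit of the gluing method of [11]. We also use feedback through local averages as in [4], Widman's hole filling [18], and a fixed point over approximate controls as in [12].

Section 2 states the result, and Section 3 describes the two explicit solutions behind it. In Section 4 we construct a spiral of zero thickness. In Section 5 we turn it into an exact solution of (1.1). Section 6 gives some consequences, and the appendix contains an approximation lemma.

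## 2. Optimality conditions and main result

Problem (1.1) is strictly convex and has a unique solution. By convexity and [3, Theorem 2.3], a control $u\in U_{ad}$ is optimal if and only if, for some $\lambda\in\mathbb R$,

$$uq=q^+\ \text{ a.e.},\qquad\text{where } q:=A^{-1}y^\dagger-A^{-2}u-\lambda. \tag{2.1}$$

Here $q+\lambda$ is the adjoint state. For given $\lambda$, condition (2.1) characterizes the unique solution of the penalized problem

$$\min_{u\in U}\ \frac12\int_D(A^{-1}u-y^\dagger)^2+\lambda\int_Du. \tag{2.2}$$

The following observation is standard.

**Proposition 2.1.** *If $y^\dagger\in L^2(D)$ is harmonic and $u\in U$ satisfies (2.1), then $u=\mathbf 1_\Omega$ with $\Omega:=[q>0]$, and*

$$\Delta^2q=-\mathbf 1_{[q>0]}\quad\text{in } D. \tag{2.3}$$

*Proof.* We have $\Delta^2q=-u$, so $q\in H^4_{loc}(D)$. Its derivatives up to order four vanish a.e. on $[q=0]$, hence so does $u$. □

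In one dimension $q''''\le0$. If $[q>0]$ had three components, some fourth divided difference of $q$ would be positive. There are therefore at most two.

We identify $\mathbb R^2$ with $\mathbb C$, and write $\nu=i\gamma'/|\gamma'|$ for the normal to a curve $\gamma$. Let $T\approx4.493$ be the root of $\tan T=T$ in $(\pi,3\pi/2)$, and set $c_0:=\frac23\sqrt{-T\sin T}$.

**Theorem 2.2.** *Let $0<m<1$, $\lambda\in\mathbb R$, and let $B\subset D$ be a closed disc with $|B|<1-m$. There is a harmonic polynomial $y^\dagger$ such that the solution $u=\mathbf 1_\Omega$ of (1.1) satisfies (2.1) with this $\lambda$ and has the following properties.*

(a) *There is a closed Jordan domain $K$ of class $C^1$, with $B\subset K\subset D$, on which $q=0$, $u=0$ and $y=y^\dagger$.*

(b) *There is a simple curve $\gamma:[\tau_0,\infty)\to D\setminus K$ such that $\gamma(3^k\,\cdot)$ converges in $C^1([1,3])$ to a regular parametrization of $\partial K$, and*
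$$\gamma(3\tau)-\gamma(\tau)=-\big(T/3+o(1)\big)\,i\gamma'(\tau)\quad\text{as }\tau\to\infty. \tag{2.4}$$
*In particular, the ratio of consecutive gaps tends to $1/3$.*

(c) *In a neighborhood of $K$, the set $\Omega$ is the ribbon*
$$\{\gamma(\tau)+\rho\nu(\tau),\ \rho_-(\tau)<\rho<\rho_+(\tau)\},\qquad \rho_\pm(\tau)=\big(\pm\tfrac12+o(1)\big)\,c_0|\gamma'(\tau)|e^{-\tau}.$$
*In this neighborhood $q$ vanishes only on $K$ and on the two edges of the ribbon, and $\nabla q\neq0$ on the edges.*

*Consequently $\Omega$ has infinite perimeter in every neighborhood of $K$.*

## 3. Construction strategy

**3.1. A layer.** Set

$$\Psi(\xi):=\tfrac1{24}\big[(\xi+\tfrac12)-(\xi+\tfrac12)_+^4+(\xi-\tfrac12)_+^4\big],\qquad \Psi_0(\xi):=\begin{cases}\xi/24,&\xi\le0,\\-\xi^3/6,&\xi\ge0.\end{cases}$$

The function $\Psi$ is positive on $(-\frac12,\frac12)$, has simple zeros at $\pm\frac12$, and is negative elsewhere. Moreover $\Psi-\Psi_0=1/48$ for $|\xi|\ge\frac12$.

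Thus $h^4\Psi(\rho/h)$ solves (2.3) and is positive in a layer of thickness $h$. Seen from a distance, it has a triple zero with third derivative $-h$ on one side, and a simple zero with slope $h^3/24$ on the other. Crossing a layer cubes the amplitude.

**3.2. A channel.** Set $\phi(t):=\frac12(t\cos t-\sin t)$. The function $e^{-\sigma}\phi(t)$ is biharmonic and negative in the strip $\Sigma:=\mathbb R\times(0,T)$. It has a triple zero at $t=0$, with $\phi'''(0)=-1$, and a simple zero at $t=T$. These are the two behaviors needed between consecutive layers. Note that

$$c_0\,\phi'(T)/27=c_0^3/24. \tag{3.1}$$

Cubing the amplitude triples its decay rate along the channel, so the next channel must be three times narrower. Since the amplitude decreases along a channel, the channel cannot close up. We wind it into a spiral instead, so that it becomes its own neighbor after each turn.

## 4. Study of a limit free boundary problem

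**4.1. Function spaces.** Let $n\ge10$ be an integer, $S$ a large parameter, and

$$\varpi(\sigma):=(1+\sigma^2/S^2)^{1/20},\qquad H^k_\varpi:=\{f,\ \varpi f\in H^k\}.$$

We have $\varpi\ge1$ and $|\varpi^{(j)}|\le C_j\varpi/S$ for $j\ge1$. Hence the usual product and trace estimates hold uniformly in $S$. All constants in this section are independent of large $S$. Sections 4.1 and 4.2 also apply with $\varpi\equiv1$.

Let $\zeta_0\equiv1$. Choose $\zeta_1,\dots,\zeta_5\in C_c^\infty([0,2))$, functions of $t$, equal to $1$ on $[0,1]$ and such that $\zeta_j=1$ near $\operatorname{supp}\zeta_{j+1}$. To record additional regularity near $t=0$, we define

$$\mathcal H^k:=\{f,\ \zeta_jf\in H^{k+j}_\varpi(\Sigma)\text{ for }0\le j\le5\}.$$

By the Leibniz rule this is a Banach algebra for $k\ge8$. We also set

$$\mathcal V:=\{V\in\mathcal H^{n+2},\ V=V_t=0\text{ at }t=0,\ V=0\text{ at }t=T\},\qquad \mathcal L:=e^\sigma\Delta^2e^{-\sigma}.$$

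**Lemma 4.1.** *For large $S$, the map $V\mapsto(\mathcal LV,V_t(\cdot,T))$ is an isomorphism from $\mathcal V$ onto $\mathcal H^{n-2}\times H_\varpi^{n+1/2}(\mathbb R)$, with uniformly bounded inverse.*

*Proof.* A translation invariant elliptic boundary value problem in a cylinder is an isomorphism between the natural unweighted Sobolev spaces if its axial Fourier transform is uniquely solvable at every real frequency $\xi$ [16, Chapter 5]. Here the transformed operator is $(\partial_t^2+(1-i\xi)^2)^2$ with clamped ends. It is singular exactly when $\sin z=\pm z$, where $z=(1-i\xi)T$.

Write $z=T+is$ and use $\sin T=T\cos T$. The equation becomes $\cos T\cosh s=\pm1$ and $\cos T\sinh s=\pm s$, with the same sign. Then $\tanh s=s$, so $s=0$ and $|\cos T|=1$, which is false.

Conjugation by $\varpi$ perturbs the problem by $O(1/S)$. The additional regularity follows by induction on $j$ from
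$$\mathcal L(\zeta_jV)=\zeta_j\mathcal LV+[\mathcal L,\zeta_j]\zeta_{j-1}V,$$
since the commutator has order three. □

**4.2. A single channel.** We prescribe the outer wall $\gamma_o$ of a channel and solve for its inner wall $\gamma_i$. We allow a source $G$, which is needed in Section 5. Until the map $\Phi$ below is known to be injective, $Q$ is understood locally.

**Proposition 4.2.** *Let $X\in H^n_\varpi(\mathbb R,\mathbb C)$ and $G\in\mathcal H^{n-2}$, with $\varepsilon:=\|X\|+\|G\|$ sufficiently small. Let $\gamma_o$ be a regular curve with $\gamma_o''/\gamma_o'=X$. There exist a local diffeomorphism $\Phi:\overline\Sigma\to\mathbb C$ with $\Phi(\cdot,T)=\gamma_o$, a reparametrization $\gamma_i$ of $\Phi(\cdot,0)$, and a function $Q$ with the following properties.*

(a) *We have $(\Delta^2Q)\circ\Phi=c_0e^{-\sigma}G$, and*
$$Q=0,\quad\partial_\nu Q=c_0\phi'(T)|\gamma_o'(\sigma)|^3e^{-\sigma}\quad\text{at }\gamma_o(\sigma),$$
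$$Q=\partial_\nu Q=\partial_\nu^2Q=0,\quad\partial_\nu^3Q=-c_0|\gamma_i'(\tau)|e^{-\tau}\quad\text{at }\gamma_i(\tau).$$

(b) *We have $(\Phi_\sigma,\Phi_t)=\gamma_o'\,((1,i)+O(\varepsilon))$, $\Phi(\sigma,0)=\gamma_i(\sigma+O(\varepsilon))$, and*
$$-Q\circ\Phi\asymp|\gamma_o'|^4e^{-\sigma}t^3(T-t).$$
*The derivatives of orders $1$ to $n$ of $\Phi$ and of $Q\circ\Phi$ are $O(|\gamma_o'|)$ and $O(|\gamma_o'|^4e^{-\sigma})$, respectively.*

(c) *Let $P:=\gamma_i'/\gamma_o'-1$ and $\Theta:=(\gamma_i-\gamma_o)/\gamma_o'$. Then $P$ and $\Theta+iT$ are $C^2$ functions of $(X,G)$ with values in $H^{n+1}_\varpi$. They vanish at $(0,0)$ and have bounded first and second derivatives.*

(d) *The operator $M:=\partial_XP(0,0)$ is a $2\times2$ matrix Fourier multiplier with $|\widehat M(\xi)|\le C_0/(1+|\xi|)$, where $C_0$ does not depend on $n$. Moreover $\varpi M\varpi^{-1}-M=O(1/S)$ as an operator from $H^n$ to $H^{n+1}$.*

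*Proof. Step 1 (change of variables):* Let $\tilde\gamma$ be the convolution of $\gamma_o$ with a fixed even mollifier of compact support. Since $\gamma_o'(\sigma+r)/\gamma_o'(\sigma)=\exp\int_\sigma^{\sigma+r}X$, the functions

$$\mu:=\tilde\gamma'/\gamma_o'\in1+H_\varpi^{n+1},\qquad\tilde X:=\tilde\gamma''/\tilde\gamma'\in\bigcap_kH^k_\varpi,\qquad\beta:=(\gamma_o-\tilde\gamma)/\tilde\gamma'\in H^{n+2}_\varpi$$

depend smoothly on $X$. They equal $1,0,0$ at $X=0$.

Fix cutoffs $\chi_0\in C_c^\infty([0,1))$ and $\chi_1\in C_c^\infty((3,T])$, equal to $1$ near $0$ and near $T$, respectively. For small $V\in\mathcal V$ put $\eta:=-\chi_0V/\phi'$ and

$$\Phi:=\tilde\gamma+\tilde\gamma'\big[i(t-T+\eta)+\chi_1\beta\big],\qquad Q\circ\Phi:=c_0|\tilde\gamma'|^4e^{-\sigma}\big(\phi+(1-\chi_0)V\big). \tag{4.1}$$

The vanishing conditions in (a) hold automatically. The slope condition on $\gamma_o$ reads

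$$V_t(\cdot,T)=\phi'(T)\big(|\mu|^{-4}\operatorname{Re}\mu-1\big). \tag{4.2}$$

*Step 2 (implicit function theorem):* By invariance under similarities, $\mathcal N:=c_0^{-1}e^\sigma(\Delta^2Q)\circ\Phi$ depends only on $(X,V)$, and $\mathcal N(0,0)=0$. We claim that $\mathcal N$ is smooth with values in $\mathcal H^{n-2}$.

Away from $t=0$ this follows from the algebra property, because $\chi_1\beta$ vanishes near $\operatorname{supp}\zeta_1$. Near $t=0$ we have $\phi'=-\frac12t\sin t$, so Hardy's inequality gives $t^j\eta\in H_\varpi^{n+5+j}$ for $j=0,1,2$. Hence

$$D^2\eta,\quad tD^3\eta,\quad t^2D^4\eta\ \in H_\varpi^{n+3}.$$

By the chain rule, each term of $(\Delta^2Q)\circ\Phi$ is a smooth function of $D\Phi$ multiplied by

$$D^k(Q\circ\Phi)\prod_lD^{j_l}\Phi,\qquad k\ge1,\quad j_l\ge2,\quad k+\sum_l(j_l-1)=4.$$

At most one $j_l$ exceeds $2$. If it equals $3$ then $k\le2$, and if it equals $4$ then $k=1$. Since $\phi$ has a triple zero, $D^k(Q\circ\Phi)$ supplies the required factor $t$ or $t^2$. This proves the claim.

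At $(0,0)$, normalizing $\gamma_o'=1$, the first variation of $Q$ at a fixed point of the plane is
$$c_0e^{-\sigma}\big((1-\chi_0)V-\eta\phi'\big)=c_0e^{-\sigma}V.$$
Thus $\partial_V\mathcal N(0,0)=\mathcal L$. By Lemma 4.1, the equation $\mathcal N=G$ together with (4.2) has a solution $V=O(\varepsilon)$ depending smoothly on $(X,G)$.

*Step 3 (parametrization of the inner wall):* At $t=0$, (4.1) gives

$$\partial_\nu^3Q=-\frac{c_0|\Phi_\sigma|e^{-\sigma}}{1+\alpha},\qquad \alpha:=\frac{|\Phi_\sigma|(\Phi_t\cdot\nu)^3}{|\tilde\gamma'|^4}-1\in H^{n+3}_\varpi(\mathbb R).$$

Define $\gamma_i(\tau(\sigma)):=\Phi(\sigma,0)$, where

$$\tau(\sigma):=\sigma+\log\Big(1+\int_0^\infty e^{-r}\alpha(\sigma-r)\,dr\Big).$$

Then $e^\tau\tau'=e^\sigma(1+\alpha)$, which gives the last condition in (a). Item (b) follows from (4.1) and the Sobolev embedding.

Both $\tau-\sigma$ and $\eta(\cdot,0)$ belong to $H_\varpi^{n+4}$. Near the identity, inversion and composition are $C^2$ in Sobolev spaces at the cost of two derivatives [15, Theorem 1.1]. The weight does not affect these estimates, since the displacements are bounded. Therefore $\Theta_1:=(\gamma_i-\tilde\gamma)/\tilde\gamma'$ is a $C^2$ function of $(X,G)$ with values in $-iT+H_\varpi^{n+2}$. Item (c) follows from

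$$1+P=\mu(1+\Theta_1'+\tilde X\Theta_1),\qquad\Theta=\mu(\Theta_1-\beta).$$

*Step 4 (linearization):* The operator $M$ commutes with translations and is given by the same formulas for all $n$ and $S$. Its boundedness from $H^{10}$ to $H^{11}$ gives the bound on $\widehat M$. It is composed of differential operators, traces, division by $t$, convolutions with exponentially decaying kernels, and the inverse from Lemma 4.1. Conjugation by $\varpi$ changes each of these by $O(1/S)$. □

**4.3. Existence of the spiral.** Fix a center $x_0$ and a radius $R$, and set

$$\kappa:=2\pi/\log3,\qquad\gamma_*(\tau):=x_0+R\tau^{-i\kappa},\qquad d_*:=\kappa RT/2.$$

Thus $\gamma_*$ runs clockwise along a circle, and $\gamma_*(3\tau)=\gamma_*(\tau)$.

**Theorem 4.3.** *There is $n\ge20$ such that, for large $S$ and $\|G\|_{\mathcal H^{n-2}}\le S^{-1/2}$, there exist a curve $\gamma$ and a channel $(\Phi,Q)$ as in Proposition 4.2 with*

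$$\gamma_i(\sigma)=\gamma(\sigma),\qquad\gamma_o(\sigma)=\gamma(\sigma/3)\qquad\text{for }\sigma\ge2S. \tag{4.3}$$

*They have the following properties.*

(a) *We have $\gamma=\gamma_*+O(1/S)$ and $\gamma'=\gamma_*'(1+O(S^{-1/2}))$. Item (b) of Theorem 2.2 holds in the plane, for a $C^1$ Jordan domain $K$ which is star-shaped with respect to the disc $B(x_0,R/2)$.*

(b) *The map $\Phi$ is injective on $(3S,\infty)\times(0,T)$. Near $K$, its image is the complement of $K\cup\gamma$.*

(c) *Let $d:=\operatorname{dist}(\cdot,K)$ and $\ell:=d_*/d$, with $\ell=+\infty$ on $K$. For $\sigma\ge3S$,*
$$\ell(\Phi(\sigma,t))=\frac{\sigma T}{T+2t}\big(1+O(S^{-1/2})\big). \tag{4.4}$$

(d) *The map $\Phi$ on $[\sigma\ge3S]$ and the parametrization of $\partial K$ are Lipschitz functions of $G$ in the uniform norm.*

*Proof. Step 1 (fixed point equation):* Let $\chi$ be a fixed smooth function of $\sigma/S$, with $0\le\chi\le1$, equal to $0$ for $\sigma\le S$ and to $1$ for $\sigma\ge2S$. Given $Y\in H^n_\varpi$ supported in $[S,\infty)$, define $\gamma$ by

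$$\gamma=\gamma_*\ \text{ on }(0,S],\qquad\gamma''/\gamma'=-(1+i\kappa)/\tau+Y.$$

Put $\mathcal DY:=\frac13Y(\cdot/3)$ and

$$X:=-(1+i\kappa)\chi(4\sigma)/\sigma+\mathcal DY.$$

The first term has norm $O(S^{-1/2})$. We apply Proposition 4.2 to $(X,G)$, choosing $\gamma_o$ so that $\gamma_o(\sigma)=\gamma(\sigma/3)$ for $\sigma\ge S/2$. We want

$$\gamma=\gamma_o+\chi(\gamma_i-\gamma_o)\quad\text{on }[S/2,\infty), \tag{4.5}$$

which implies (4.3). Both sides equal $\gamma_*$ on $[S/2,S]$. The derivative of the right side is $\gamma_o'(1+\chi P+\chi'\Theta)$. Hence (4.5) is equivalent to

$$Y=\mathcal T(Y):=\mathcal DY+\big(\log(1+\chi P+\chi'\Theta)\big)'. \tag{4.6}$$

*Step 2 (contraction):* The map $\mathcal T$ preserves the support condition. Since $\|\chi'\|_{H_\varpi^{n+1}}=O(S^{-1/2})$, we have $\mathcal T(0)=O(S^{-1/2})$. On any ball of radius $O(S^{-1/2})$,

$$\mathcal T'(Y)=\mathcal D+\chi\,\partial_\sigma M\mathcal D+O(S^{-1/2}).$$

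We use the equivalent norm $\|\varpi Y\|_*$, where $\|f\|_*^2:=\|f\|_{L^2}^2+\xi_0^{-2n}\|f^{(n)}\|_{L^2}^2$. As $\widehat{\mathcal Df}(\xi)=\hat f(3\xi)$, we have $\|\mathcal D\|_*\le3^{-1/2}$ and

$$\|\partial_\sigma M\mathcal D\|_*^2\le C_0^2\sup_\xi\ \min(1,\xi^2)\,\frac{1+|\xi/\xi_0|^{2n}}{1+|3\xi/\xi_0|^{2n}}\le C_0^2\max(\xi_0^2,\,2\cdot9^{-n}).$$

Fix $\xi_0$ and $n\ge20$ so that this is at most $10^{-2}$. The functions $\chi$ and $\varpi/\varpi(\cdot/3)$ are bounded by $1$ and $3^{1/10}$, and their derivatives are $O(1/S)$. With Proposition 4.2(d) we obtain

$$\|\mathcal T'(Y)\|\le3^{1/10}(3^{-1/2}+10^{-1})+O(S^{-1/2})<4/5.$$

Thus (4.6) has a solution $Y=O(S^{-1/2})$, Lipschitz in $G$.

*Step 3 (the limit curve):* Let $\omega:=\log(\gamma'/\gamma_*')$. By (4.5),

$$\omega(\sigma)-\omega(\sigma/3)=\log(1+\chi P+\chi'\Theta)=O\big(S^{-1/2}/\varpi(\sigma)\big),\qquad\gamma(\sigma)-\gamma(\sigma/3)=\chi\gamma_o'\Theta.$$

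We sum these identities along geometric sequences of ratio $3$. The first gives $\omega=O(S^{-1/2})$ and the uniform convergence of $\omega(3^k\cdot)$. The right side of the second is then $O(1/\sigma)$, so $\gamma=\gamma_*+O(1/S)$. The limit curve is closed and $C^1$ close to the circle. Since $\Theta\to-iT$ at infinity, (2.4) holds. The same sums, applied to the difference of two solutions and combined with (4.1), give (d).

*Step 4 (embedding):* Use polar coordinates about $x_0$, with the clockwise angle $\vartheta$ lifted to $\mathbb R$. Then $\gamma$ is a graph $r=r(\vartheta)$. On the strip, $\vartheta\circ\Phi=\kappa\log\sigma+O(1/S)$ is increasing in $\sigma$.

By Proposition 4.2(b), each level curve of $\vartheta\circ\Phi$ crosses the strip with $\sigma$ varying by $O(S^{-1/2})$. Along it, the radius increases with $t$ at the rate $(\kappa R/\sigma)(1+O(S^{-1/2}))$. By (4.3), it increases from $r(\vartheta)$ to $r(\vartheta-2\pi)$. Hence $\gamma$ is eventually simple and lies outside $K$, and (b) holds.

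The radial distance from $\Phi(\sigma,t)$ to $K$ is therefore
$$\frac{\kappa R}\sigma\Big(t+T\sum_{k\ge1}3^{-k}\Big)\big(1+O(S^{-1/2})\big).$$
Since $\partial K$ is a polar graph of slope $O(S^{-1/2})$, this proves (4.4). □

## 5. Existence of the optimal spiral

Let $m,\lambda,B$ be as in Theorem 2.2, and let $x_0$ be the center of $B$. Choose a larger concentric closed disc $B'\subset D$ with $|B'|<1-m$ and $|B'\setminus B|<m$. Take $R$ strictly between the two radii.

We now fix $S$ so large that $\gamma$ and $\partial K$ stay in a fixed compact subset of the interior of $B'\setminus B$, and the relative error in (4.4) is at most $10^{-3}$. Constants may depend on $S$, but not on $G$ or on the parameter $L_0$ introduced below.

**5.1. Approximate solutions.** Near $K$, let $q_0:=Q$ and $f:=\Delta^2Q$ in the channel, and extend both by zero. Set

$$h(\tau):=c_0|\gamma'(\tau)|e^{-\tau}\asymp e^{-\tau}/\tau.$$

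The notation $O^*(h^k)$ means $O(\tau^Ch^k)$ for some constant $C$.

For large $\tau$ the turns of $\gamma$ are at distance $\asymp1/\tau$ from each other. Hence $x=\gamma(\tau)+\rho\nu(\tau)$ defines coordinates in the tube $|\rho|\le\tau^{-2}$, where $|\ell/\tau-1|\le0.002$. The side $\rho>0$ lies in the channel at $\sigma=\tau+O(1)$, and the side $\rho<0$ lies in the channel at $\sigma=3\tau+O(1)$. By Proposition 4.2, (4.3) and (3.1),

$$q_0=h^4\Psi_0(\rho/h)\big(1+O(\tau|\rho|)\big). \tag{5.1}$$

We give the spiral its thickness by setting

$$q_1:=q_0+\theta(\tau^2\rho)\,h^4(\Psi-\Psi_0)(\rho/h),$$

where $\theta\in C_c^\infty(-1,1)$, $0\le\theta\le1$, and $\theta=1$ near $0$.

The function $q_1$ is $C^1$ across $\gamma$. Together with its derivatives up to order two, it decays at $\partial K$ faster than any power of $d$. Thus $q_1$ is bounded in $H^2$ near $K$, uniformly in $G$. It depends continuously on $G$ in the uniform norm. By (5.1), for large $\tau$,

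$$q_1\le-h^3|\rho|/50\quad\text{if }h\le|\rho|\le\tau^{-2}. \tag{5.2}$$

**Lemma 5.1.** *Near $K$ there is a characteristic function $u_1$, of a ribbon with edges $\rho=\pm h/2+O^*(h^2)$, with the following property. Let $\mathcal R:=\Delta^2q_1+u_1-f$. For large $L$ and all $z\in H_0^2([\ell>L])$,*

$$|\langle\mathcal R,z\rangle|\le e^{-3.48L}\|D^2z\|_{L^2},\qquad\int_{[\ell>L]}(q_1^+-u_1q_1)\le e^{-6.96L}.$$

*Proof.* The function $h^4\Psi(\rho/h)$ is $C^3$. The normal derivatives of $q_0-h^4\Psi_0(\rho/h)$ vanish up to order three at $\rho=0^+$, and up to order one at $\rho=0^-$. Those of orders two and three at $0^-$ are $O^*(h^3)$. The singular part of $\Delta^2q_1$ is therefore a single and a double layer on $\gamma$, with densities $O^*(h^3)$. There is no contribution from $\partial K$, by the rapid decay of $q_1$.

In the tube, $\Delta^2-\partial_\rho^4$ contains at most three derivatives in $\rho$, and tangential derivatives cost only powers of $\tau$. Off $\gamma$ we thus have

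$$\Delta^2q_1-f=\begin{cases}-1+O^*(h),&|\rho|<h/2,\\O^*(h^4),&h/2<|\rho|<\tau^{-2},\end{cases}$$

and $\Delta^2q_1=f$ outside the tube. On each normal segment we use

$$|z(\rho)-z(0)-\rho z_\rho(0)|\le|\rho|^{3/2}\|z_{\rho\rho}\|_{L^2(d\rho)}. \tag{5.3}$$

This yields

$$\langle\Delta^2q_1-f,z\rangle=-\int_{[|\rho|<h/2]}z+\int_\gamma(\alpha_0z+\alpha_1\partial_\nu z)+\int_\gamma O^*(h^{7/2})\|z\|_{H^2(d\rho)},$$

with $\alpha_0=O^*(h^2)$ and $\alpha_1=O^*(h^3)$.

We absorb the middle term by moving the edges. Let $J=1+O^*(1)\rho$ be the area element in the coordinates given by arclength and $\rho$. Choose $\hat\rho_\pm$ so that

$$\int_{\hat\rho_-}^{\hat\rho_+}\rho^jJ\,d\rho=\int_{-h/2}^{h/2}\rho^jJ\,d\rho-\alpha_j,\qquad j=0,1.$$

The inverse function theorem in the variables $\hat\rho_\pm/h$ gives a solution $\hat\rho_\pm=\pm h/2+O^*(h^2)$. Let $u_1:=\mathbf 1_{[\hat\rho_-<\rho<\hat\rho_+]}$. By (5.3), the new remainder is again of order $h^2h^{3/2}=h^{7/2}$.

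A normal segment meeting $[\ell>L]$ has $\tau\ge0.998L$. The first estimate now follows from the Cauchy–Schwarz and Poincaré inequalities.

For $|\rho|\le h$ we have $q_1=h^4\Psi(\rho/h)+O^*(h^5)$, and elsewhere $q_1\le0$. Since the zeros of $\Psi$ are simple, $q_1^+-u_1q_1$ vanishes outside two bands of width $O^*(h^2)$. In these bands it is $O^*(h^5)$. This gives the second estimate. □

**5.2. Choice of the target.** We determine the source $G$ and the target simultaneously. The source will draw $q_1$ towards the exact solution, and the target will match their boundary data.

Let $L_0$ be large. Write $\ell_0$ for the function $\ell$ associated with $G=0$, and put $W:=[\ell_0>L_0]$. This open set is star-shaped with respect to $B(x_0,R/2)$, hence Lipschitz, and $\overline W\subset B'$.

For every integer $k\ge L_0$, divide $[k,k+1]\times[0,T]$ into $k^2\times k^2$ equal cells. Retain the cells whose image for $G=0$ lies in $[\ell_0>1.005L_0]$. Index them by $j$, and let $k_j$ be the corresponding value of $k$. Let $\varphi_j$ be a rescaled copy of a fixed nonzero bump function, with $0\le\varphi_j\le1$, supported inside cell $j$. We define

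$$\mathcal G:=\{g=(g_j),\ |g_j|\le\epsilon_j:=e^{-1.02k_j}\},\qquad G:=c_0^{-1}e^\sigma\sum_jg_j\varphi_j.$$

The set $\mathcal G$ is convex and compact in the product topology. The map $g\mapsto G\in\mathcal H^{n-2}$ is continuous, and $\|G\|\le e^{-L_0/100}$. We have $f=\sum_jg_j\psi_j$, where $\psi_j:=\varphi_j\circ\Phi^{-1}$.

We identify cells with their images, which have diameter $\asymp k_j^{-3}$. By Theorem 4.3(d), the following facts hold for every $g\in\mathcal G$:

- $W\subset[\ell>0.999L_0]$, and all retained cells lie in $W$.
- The set $[\ell>1.01L_0]$ lies in $W$, at distance at least $c/L_0$ from $\partial W$.
- Every cell meeting $[\ell>1.01L_0]$ is retained.

To handle the volume constraint, use Vitali's theorem to choose a finite union $F'\subset D\setminus B'$ of disjoint closed discs with $|F'|>m$ and $|D\setminus(B\cup F')|<m$. Fix $0<\delta\le e^{-7L_0}$ so that both inequalities hold with a margin larger than $\delta^2$. Set
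$$F:=\overline W\cup F',\qquad \Lambda:=|\lambda|+\|A^{-2}1\|_{L^\infty}+1.$$

For $v\in H^2(W)$, let $\Pi v$ be the biharmonic function with $v-\Pi v\in H_0^2(W)$. For $(g,u,a)\in\mathcal G\times U\times[-1,1]$, define $b\in L^2(F)$ by

$$b(g,u,a):=\Pi(A^{-2}u+\lambda+q_1)\ \text{ on }W,\qquad b(g,u,a):=a\Lambda\ \text{ on }F'.$$

**Lemma 5.2.** *There exist $g\in\mathcal G$, $a\in[-1,1]$ and a harmonic polynomial $y^\dagger$ with the following property. Let $u$ solve (2.2), let $q$ be given by (2.1), and put $w:=q-q_1$ and $w_j:=\int w\psi_j$. Then*

$$g_j=\operatorname{proj}_{[-\epsilon_j,\epsilon_j]}(k_j^{18}w_j), \tag{5.4}$$
$$\|A^{-1}y^\dagger-b(g,u,a)\|_{L^2(F)}\le\delta, \tag{5.5}$$
$$a=\operatorname{proj}_{[-1,1]}\Big(a+m-\int_Du\Big). \tag{5.6}$$

*Proof.* By the Rellich theorem, the range of $b$ is relatively compact in $L^2(F)$. Dilating about $x_0$ on $W$ shows that each $b(g,u,a)$ is a limit of functions biharmonic near $F$. Since $D\setminus F$ is connected, Lemma A.1 applies. The closure of the range is therefore covered by finitely many open balls of radius $\delta$ with centers $A^{-1}y_l^\dagger$, where the $y_l^\dagger$ are harmonic polynomials.

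Let $\mathcal Y$ be the convex hull of the $y_l^\dagger$. A partition of unity gives a continuous map $\mathcal P$ from the range of $b$ to $\mathcal Y$ with $\|A^{-1}\mathcal P(b)-b\|_{L^2(F)}\le\delta$.

Consider the map of $\mathcal G\times\mathcal Y\times[-1,1]$ into itself whose components are the right side of (5.4), $\mathcal P(b(g,u,a))$, and the right side of (5.6). The optimal state of (2.2) is a nonexpansive function of $y^\dagger$ in $L^2$, so $u$ is weakly continuous in $y^\dagger$. Also $g\mapsto q_1$ is continuous for the weak topology of $H^2(W)$, and each $\psi_j$ depends continuously on $g$. The map is thus continuous, and the Schauder–Tychonoff theorem gives a fixed point. □

From now on $g,a,y^\dagger$ are those of Lemma 5.2. Note that $q$ solves (2.3) exactly, since the source $f$ enters only the equation for $q_1$.

**5.3. Decay of the error.** In $W$ we have

$$\Delta^2w+f+(u-u_1)=-\mathcal R. \tag{5.7}$$

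Since $uq=q^+$,

$$(u-u_1)w=\mathfrak m-(q_1^+-u_1q_1),\qquad\mathfrak m:=(q^+-u_1q)+(q_1^+-uq_1),$$

and both terms of $\mathfrak m$ are nonnegative. Also $g_jw_j\ge0$ by (5.4). With $x_j$ the center of cell $j$, we define the nonincreasing function

$$\mathcal E(L):=\int_{[\ell>L]}\big(|D^2w|^2+\mathfrak m\big)+\sum_{\ell(x_j)>L}g_jw_j.$$

**Proposition 5.3.** *If $L_0$ is large enough, then $\mathcal E(L)\le e^{-6.6L}$ for all large $L$. Moreover $|w|\le Ce^{-3.3\ell}$ near $K$, and $w=0$ on $K$.*

*Proof. Step 1 (initial estimate):* On $W$ we have $\Pi w=A^{-1}y^\dagger-b$, so $\|\Pi w\|_{L^2(W)}\le\delta$ by (5.5). Testing (5.7) with $\hat w:=w-\Pi w$ gives

$$\int_W\big(|D^2\hat w|^2+\mathfrak m\big)+\sum_jg_jw_j=\int_W(q_1^+-u_1q_1)+\int_W(f+u-u_1)\Pi w-\langle\mathcal R,\hat w\rangle.$$

By Lemma 5.1 and Young's inequality, the left side is at most $Ce^{-6.95L_0}$. Interior estimates bound $\|D^2\Pi w\|_{L^2([\ell>1.01L_0])}$ by $CL_0^2\delta$. Hence

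$$\mathcal E(L)\le e^{-6.6L} \tag{5.8}$$

for $L=1.01L_0$.

*Step 2 (the projection is inactive):* Suppose that (5.8) holds for some $L\ge1.01L_0$. If $L<\ell(x_j)\le1.05L$, then $k_j\le3.16L$ by (4.4). If the projection in (5.4) were active, we would have

$$g_jw_j\ge k_j^{-18}e^{-2.04k_j}>e^{-6.6L},$$

contradicting (5.8). Thus $g_j=k_j^{18}w_j$ for these cells.

Put $r:=L^{-3}$. Let $\mathcal B\subset[L<\ell<1.05L]$ be a disc of radius $C_1r$, where $C_1$ is a large fixed constant. Then

$$\int_{\mathcal B}\big(r^{-4}w^2+r^{-2}|\nabla w|^2\big)+r^{-2}\sup_{\mathcal B}w^2\le C\int_{\mathcal B}|D^2w|^2+C\sum_{x_j\in\mathcal B}g_jw_j. \tag{5.9}$$

Indeed, by the Poincaré and Sobolev inequalities, the first term on the right controls $w$ modulo an affine function. That affine function is controlled by its $\psi_j$-averages over three cells near the vertices of an inscribed equilateral triangle. Finally, $\int\psi_j\asymp r^2$ and $g_jw_j\asymp r^{-6}w_j^2$.

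*Step 3 (hole filling):* Let $E(s):=\mathcal E(d_*/s)$, and fix $C_2$ large compared with $C_1$. Take $s$ with
$$[s-C_2r,\,s+C_2r]\subset[d_*/(1.02L),\,d_*/L],$$
and write $E_\pm:=E(s\pm C_2r)$. Choose a cutoff $0\le\zeta\le1$, equal to $1$ on $[d\le s]$ and to $0$ on $[d\ge s+r]$, with $|D^k\zeta|\le Cr^{-k}$. Testing (5.7) with $\zeta w$ gives

$$\int D^2w:D^2(\zeta w)+\sum_jg_j\int\zeta w\psi_j+\int\zeta\mathfrak m=\int\zeta(q_1^+-u_1q_1)-\langle\mathcal R,\zeta w\rangle.$$

Cover the transition region and the cells meeting it by discs as in (5.9), with bounded overlap. The terms containing derivatives of $\zeta$ are then bounded by $C(E_+-E_-)$. So are the terms from cells on which $\zeta$ is not constant. The remaining terms on the left add up to at least $E_-$. Likewise $\|D^2(\zeta w)\|_{L^2}^2\le CE_+$. By Lemma 5.1,

$$E_-\le C(E_+-E_-)+e^{-6.96L}+Ce^{-3.48L}E_+^{1/2}.$$

It follows that $E_-\le\theta_0E_++Ce^{-6.96L}$ for a constant $\theta_0<1$. The available interval has length $\asymp1/L$, so we can iterate this inequality $cL^2$ times. We obtain

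$$\mathcal E(1.02L)\le\theta_0^{cL^2}\mathcal E(L)+Ce^{-6.96L}\le C'e^{-6.96L}.$$

*Step 4 (conclusion):* Since $6.6\cdot1.02^2<6.96$, estimate (5.8) holds on all of $[1.02L,\,1.02^2L]$. By induction it holds for all large $L$. Then (5.9) gives $|w|\le Ce^{-3.3\ell}$ outside $K$, so $w=0$ on $\partial K$ by continuity. Letting $L\to\infty$ shows that $D^2w=0$ in $K$. Hence $w=0$ on $K$. □

**5.4. Proof of Theorem 2.2.** Item (b) is contained in Theorem 4.3. By Proposition 5.3, $q=0$ on $K$. There $u=0$ and $y-y^\dagger=\Delta q=0$, which is (a).

*Step 1 (volume):* Suppose that $\int_Du<m$. Then $a=1$ by (5.6). By (5.5) and the choice of $\Lambda$, we have $q>0$ on $F'$ outside a set of measure at most $\delta^2$. This gives $\int_Du\ge|F'|-\delta^2>m$, a contradiction.

If $\int_Du>m$, then $a=-1$. Since $u=0$ on $B$, we obtain in the same way $\int_Du\le|D\setminus(B\cup F')|+\delta^2<m$, again a contradiction. Thus $u\in U_{ad}$, and by (2.1) it solves (1.1).

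*Step 2 (sign in the channel):* By (4.4), $\ell\ge0.333\sigma$, so $|w|\le Ce^{-1.09\sigma}$. Outside the tube, Proposition 4.2(b) gives $q_1=q_0\le-\sigma^{-C}e^{-\sigma}$. Hence $q<0$ there for large $\sigma$.

*Step 3 (the ribbon):* Fix a large $\tau$, let $h=h(\tau)$, and introduce Cartesian coordinates $\xi\in\mathbb C$ by $x=\gamma(\tau)+h\xi\,\gamma'(\tau)/|\gamma'(\tau)|$. The disc $B(\gamma(\tau),2\tau^{-2})$ lies in $[\ell>0.997\tau]$, and $\mathcal E(0.997\tau)\le h^{13/2}$. On this disc we therefore have

$$\int|D_\xi^2(h^{-4}w)|^2\,d\xi+\int h^{-4}(q^+-u_1q)\,d\xi\le h^{1/2}. \tag{5.10}$$

Comparing affine approximations on dyadic discs, we find an affine function $a_\tau$ such that

$$|h^{-4}w-a_\tau|\le Ch^{1/4}(1+|\xi|)\log(2+|\xi|)\quad\text{for }h|\xi|\le\tau^{-2}. \tag{5.11}$$

As $\tau\to\infty$, we have $h^{-4}q_1\to\Psi(\xi_2)$ locally uniformly, and $u_1\to\mathbf 1_{[|\xi_2|<1/2]}$ in $L^1_{loc}$.

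We claim that $a_\tau\to0$. Suppose first that $a_\tau\to a_\infty$ along a sequence. By (5.10), $\Psi+a_\infty$ is nonnegative for $|\xi_2|<\frac12$ and nonpositive for $|\xi_2|>\frac12$. Thus $a_\infty$ vanishes on both lines $\xi_2=\pm\frac12$, so $a_\infty=0$. If $a_\tau$ were unbounded, division by its norm would produce a nonzero affine function vanishing on both lines, which is impossible. This proves the claim.

It follows that $h^{-4}q\to\Psi(\xi_2)$ locally uniformly. The convergence also holds in $C^1_{loc}$, because $|\Delta_\xi^2(h^{-4}q)|\le1$. On the normal segment $|\rho|\le h$, the function $q$ therefore has exactly two zeros $\rho_\pm=(\pm\frac12+o(1))h$. Both are simple, and $q$ is positive exactly between them.

For $h\le|\rho|\le\tau^{-2}$, estimate (5.11) gives $|w|=o(h^3)|\rho|$, so $q<0$ by (5.2). This proves (c).

The edges of the ribbon are regular curves separating $\Omega$ from its complement, and every turn has length bounded from below. The perimeter is therefore infinite. □

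## 6. Consequences

**Corollary 6.1.** *For the data of Theorem 2.2, the following statements hold.*

(a) *The function $q$ is a nonzero solution of (2.3) which vanishes on an open set.*

(b) *The same design solves the penalized problem (2.2).*

(c) *For small $\varepsilon$ we have $|[0<|q|<\varepsilon]|\ge c/|\log\varepsilon|$. The measure condition $|[|q|<\varepsilon]|\le C\varepsilon^\alpha$ of [10] thus fails for every $\alpha>0$, even after removing the zero set of $q$.*

(d) *The total variation of the regularized controls $u^\varepsilon$ of [3] tends to infinity as $\varepsilon\to0$.*

*Proof.* Items (a) and (b) are immediate. Near $K$ we have $|q|\le Ce^{-0.99\ell}$, and $q\ne0$ a.e. outside $K$. Since $[\ell>L]\setminus K$ has area at least $c/L$, (c) follows. By [3, Theorem 4.9] and uniqueness, $u^\varepsilon\rightharpoonup u$ in $L^2(D)$. Lower semicontinuity of the total variation then gives (d). □

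The proof gives no bound on the degree of $y^\dagger$. We do not claim that infinitely many turns persist under arbitrary perturbations of the target, nor that they occur for a constant target.

## Appendix A. Approximation by harmonic targets

**Lemma A.1.** *Let $F\subset D=(0,1)^2$ be compact, with $D\setminus F$ connected. Every function biharmonic near $F$ is a limit in $L^2(F)$ of functions $A^{-1}y^\dagger$, where $y^\dagger$ is a harmonic polynomial.*

*Proof.* Let $\varphi\in L^2(F)$, extended by zero, be orthogonal to all these functions, and set $z:=A^{-2}\varphi$. For every harmonic polynomial $y^\dagger$, Green's formula gives

$$0=\int_Dy^\dagger Az=-\int_{\partial D}y^\dagger\,\partial_\nu z.$$

Harmonic polynomials are dense in $C(\partial D)$: one solves the Dirichlet problem, dilates the solution, and applies Runge's theorem. Hence $\partial_\nu z=0$ on $\partial D$.

Both $z$ and $Az$ vanish on $\partial D$. Odd reflection in the two axes therefore extends $z$ to a biharmonic function near the corner $0$. Each homogeneous term of its Taylor series has the form

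$$r^k\big(\alpha\sin k\vartheta+\beta\sin(k-2)\vartheta\big),\qquad k\ge2\text{ even}.$$

The normal derivative vanishes at $\vartheta=0$ and $\vartheta=\pi/2$, so $k\alpha\pm(k-2)\beta=0$ for both signs. Every term is thus zero. By analyticity, $z=0$ in $D\setminus F$.

If $v$ is biharmonic near $F$, it follows that $\int\varphi v=\langle\Delta^2z,v\rangle=0$. The Hahn–Banach theorem completes the proof. □
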